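\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{assumption}[theorem]{\sc Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{myproof}{\noindent{\bf Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\title{A Short Proof of the Farokhi--Johansson\\ Sensor Scheduling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor scheduling by a continuous-time Markov chain with controlled rates is revisited. Farokhi and Johansson showed that an explicit feedback minimizes a quadratic scheduling cost, provided that a Riccati-type equation has a solution for which the resulting rates are nonnegative. We prove this theorem, allowing history-dependent competing controls, from the equation for the mean of the state and the ordinary product rule. The square that we complete is the classical one, but neither It\^o's rule nor Dynkin's formula is a prerequisite. Under the corresponding stationary hypothesis, the infinite-horizon result is the special case of a constant solution. The same mean equation gives the average sampling frequency of any sensor that is almost surely sampled at least twice under the stationary policy, without a law of large numbers.
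\end{abstract}

\section{Introduction}

\subsection{Motivation}
Sensors that share a communication medium need a rule for deciding which of them transmits, and when. Farokhi and Johansson~\cite{FJ} leave this decision to a continuous-time Markov chain with one idle state and one state per sensor. A sensor transmits whenever the chain enters its state, and the jump rates are tuned to balance the number of transmissions against a quadratic control effort. Their main theorem~\cite[Theorem~2.1]{FJ} is a sufficient condition for optimality of the rates over a finite horizon. The stationary policy used in the rest of their paper is derived from it.

When the states are represented by unit vectors, every function of the state is linear, and its expectation is determined by the mean of the state. It is therefore natural to take the expectation once, in the state equation, and to use only ordinary calculus afterwards. We show that this suffices.

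\subsection{Related Studies}
Brockett~\cite{Brockett} studied optimal control of Markov chains whose rates are affine in the input. The authors of~\cite{FJ} extended his argument to a cost with a cross term between state and input. They apply It\^o's rule to a time-dependent function of the state, average the resulting integrals against Poisson counters, and complete a square.

The result can also be obtained by the verification argument of dynamic programming. The shortest version known to us is the one written out in~\cite[Theorem~1]{GMS}. It treats Markov controls and quotes Dynkin's formula for time-dependent functions as its main tool. Control problems on general finite graphs are studied in~\cite{GM}, and the average-cost optimality equation of Brockett's model appears in~\cite[Section~2.4]{BM}.

The ingredients that we use are all known. The completed square is that of~\cite{Brockett,FJ}. The mean equation is Kolmogorov's forward equation, whose version for history-dependent controls goes back to Kitaev; see~\cite{FMS}, and see~\cite{PZ} for both this equation and Dynkin's formula in that setting. Differentiating the product of a forward and a backward solution is the usual adjoint calculation. It is used, for instance, in the Lasry--Lions uniqueness argument for mean field games~\cite[Lemma~1]{GMS}. Computing a mean return time by counting visits during a cycle is a textbook technique~\cite{Norris}.

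\subsection{Main Contributions}
We prove three results of~\cite{FJ}, under their original hypotheses and without using any lemma from that paper.

The first is the main theorem, which assumes a solution of a Riccati-type equation that yields nonnegative rates. Our proof is one differentiation of a deterministic scalar function. The only probabilistic input to this calculation is the definition of a jump rate.

The second is the infinite-horizon result~\cite[Corollary~2.2]{FJ}, which assumes such a solution of the stationary equation. We obtain it by subtracting a constant from the running cost. This replaces the time-reversed auxiliary differential equation of~\cite{FJ} and the appeal to uniqueness of its solutions.

The third is the formula for the sampling frequency~\cite[Theorem~2.6]{FJ} of a sensor that is almost surely sampled at least twice. A direct calculation replaces two lemmas and the strong law of large numbers. It also gives a closed form that does not presuppose convergence of the state distribution.

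The saving over the general verification argument is more modest than the saving over~\cite{FJ}. It lies in the prerequisites: the one instance of Dynkin's formula that is needed reduces to the product rule, even for history-dependent controls. We do not claim a new optimality principle, and a reader who takes Dynkin's formula for granted will find the two arguments similar in length. The estimation and control bounds in Sections~3 and~4 of~\cite{FJ} are not considered here.

\subsection{Paper Outline}
Section~\ref{sec:main} contains the model and the three proofs. In Section~\ref{sec:example}, we check the hypotheses and the formulas on an example. Section~\ref{sec:conclusions} concludes.

\subsection{Notation}
We write $e_1,\dots,e_n$ for the standard basis of $\R^n$, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. For a vector $v$, the entrywise square is $v^{.2}$, and $\diag(v)$ is the diagonal matrix with the entries of $v$. The $i$-th rows of the matrices $S$ and $K$ are $S_i$ and $K_i$. Time arguments are omitted where no confusion can arise.

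\section{Stochastic Sensor Scheduling}\label{sec:main}
We first recall the model of~\cite{FJ} and take its mean. We then turn to optimality and to the sampling frequencies.

\subsection{The Markov Chain and Its Mean}
Let there be $L$ sensors, and put $n=L+1$ and $m=2L$. The state $x(t)$ belongs to $\mathcal{X}=\{e_1,\dots,e_n\}$, where $e_n$ is the idle state. It has a given initial distribution and obeys
\begin{equation}\label{eq:state}
\dd x(t)=\sum_{i=1}^m G_i\,x(t^-)\,\dd N_i(t),
\end{equation}
where $G_{2\ell-1}=(e_n-e_\ell)e_\ell^\top$ and $G_{2\ell}=(e_\ell-e_n)e_n^\top$ for $1\le\ell\le L$. The counter $N_i$ has rate
\[
\mu_i(t)=\mu_{i,0}+\sum_{j=1}^m\alpha_{ij}u_j(t),
\]
with given real constants $\mu_{i,0}$ and $\alpha_{ij}$. By the definition of a rate~\cite[Chapter~II]{Bremaud}, this means that
\begin{equation}\label{eq:rate}
\E\int_0^t h\,\dd N_i=\E\int_0^t h\,\mu_i\,\dd\tau
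\end{equation}
for every nonnegative predictable process $h$.

The running cost is
\[
g(t)=c(t)^\top x(t)+u(t)^\top Sx(t)+\|u(t)\|^2,
\]
where $S\in\R^{m\times n}$ is arbitrary and $c$ is any integrable $\R^n$-valued function. By~\eqref{eq:rate}, charging a price $\xi_\ell$ for each sample of sensor $\ell$ amounts to the choice
\begin{equation}\label{eq:prices}
c=\Big(\sum_{\ell=1}^L\xi_\ell\,\mu_{2\ell,0}\Big)e_n,\qquad
S_j=\Big(\sum_{\ell=1}^L\xi_\ell\,\alpha_{2\ell,j}\Big)e_n^\top .
\end{equation}

A control $u$ driving~\eqref{eq:state} is \emph{admissible} if it is predictable, keeps the rates nonnegative, and satisfies $\E\int_0^T\|u\|^2\dd t<\infty$ on each finite horizon considered. It may depend on the entire past. The last condition only excludes controls of infinite cost, since $u^\top Sx+\|u\|^2\ge\frac12\|u\|^2-\frac12\|Sx\|^2$.

With $A=\sum_i\mu_{i,0}G_i$ and $B_i=\sum_j\alpha_{ji}G_j$, we have
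\[
\sum_{i=1}^m\mu_iG_i=A+\sum_{i=1}^m u_iB_i .
\]
The columns of this matrix sum to zero, and its off-diagonal entries are the rates $\mu_i$ and zeros. Hence it is an infinitesimal generator exactly when all the rates are nonnegative.

Let $p(t)=\E\{x(t)\}$. Integrate~\eqref{eq:state} and apply~\eqref{eq:rate} with $h$ equal to each entry of $x(\tau^-)$. All expectations are finite, and $x(\tau^-)=x(\tau)$ except at the jump times. Thus, for every admissible control, $p$ is absolutely continuous and
\begin{equation}\label{eq:mean}
\dot p=\E\Big\{Ax+\sum_{i=1}^m u_iB_ix\Big\}\quad\text{for almost every }t.
\end{equation}

\subsection{Optimal Sensor Scheduling}
The following is Theorem~2.1 of~\cite{FJ}. As usual, a solution of a differential equation is understood to be absolutely continuous.

\begin{theorem}\label{thm:main}
Let $T>0$ and $k_f\in\R^n$. Suppose that $k$ solves
\begin{equation}\label{eq:riccati}
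\dot k=-c-A^\top k+\frac14\sum_{i=1}^m(S_i^\top+B_i^\top k)^{.2},\qquad k(T)=k_f,
\end{equation}
on $[0,T]$, and let $K(t)\in\R^{m\times n}$ have the rows $K_i(t)=-\frac12(k(t)^\top B_i+S_i)$. Suppose also that $A+\sum_i(K_i(t)x)B_i$ is an infinitesimal generator for all $(t,x)\in[0,T]\times\mathcal{X}$. Then the feedback $u(t)=K(t)x(t^-)$ minimizes
\[
J(u)=\frac1T\,\E\Big\{\int_0^T g(t)\,\dd t+k_f^\top x(T)\Big\}
\]
over all admissible controls, and the minimum is $\frac1T k(0)^\top\E\{x(0)\}$.
\end{theorem}

\begin{myproof}
For $x\in\mathcal{X}$ we have $x^\top v^{.2}=(x^\top v)^2$. Therefore~\eqref{eq:riccati} and the definition of $K$ give, respectively,
\[
\dot k^\top x+k^\top Ax=\|Kx\|^2-c^\top x,\qquad
\sum_{i=1}^m u_i\,k^\top B_ix=-2u^\top Kx-u^\top Sx .
\]
The two right-hand sides add up to $\|u-Kx\|^2-g$. By the product rule and~\eqref{eq:mean}, every admissible control thus satisfies, almost everywhere,
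\[
\frac{\dd}{\dd t}(k^\top p)=\dot k^\top p+k^\top\dot p=\E\big\{\|u-Kx\|^2-g\big\}.
\]
Integrating over $[0,T]$, we obtain
\begin{equation}\label{eq:gap}
T\,J(u)=k(0)^\top p(0)+\E\int_0^T\|u-Kx\|^2\,\dd t .
\end{equation}
The last term is nonnegative, and it vanishes for the stated feedback. That feedback is admissible, because it is bounded and its rates are nonnegative by hypothesis.
\end{myproof}

The derivation of~\eqref{eq:gap} uses nothing about the dynamics except~\eqref{eq:mean}. In particular, the competing process need not be Markov, and the shape of the transition graph plays no role. Next, we deduce Corollary~2.2 of~\cite{FJ}.

\begin{corollary}\label{cor:average}
Let $c$ be constant. Suppose that $(k_0,\varrho)\in\R^n\times\R$ solves
\begin{equation}\label{eq:stationary}
c+A^\top k_0-\frac14\sum_{i=1}^m(S_i^\top+B_i^\top k_0)^{.2}=\varrho\one ,
\end{equation}
and let $K$ have the rows $K_i=-\frac12(k_0^\top B_i+S_i)$. Suppose also that $A+\sum_i(K_ix)B_i$ is an infinitesimal generator for all $x\in\mathcal{X}$. Then every admissible control satisfies
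\[
\liminf_{T\to\infty}\frac1T\,\E\int_0^T g(t)\,\dd t\ \ge\ \varrho .
\]
For $u(t)=Kx(t^-)$, the limit exists and equals $\varrho$.
\end{corollary}

\begin{myproof}
Equation~\eqref{eq:stationary} says that the constant $k=k_0$ solves~\eqref{eq:riccati} with $c-\varrho\one$ in place of $c$ and with $k_f=k_0$. Since $\one^\top x=1$, this replacement turns $g$ into $g-\varrho$. Hence~\eqref{eq:gap} reads
\[
\frac1T\,\E\int_0^T g\,\dd t
=\varrho+\frac{k_0^\top(p(0)-p(T))}{T}+\frac1T\,\E\int_0^T\|u-Kx\|^2\,\dd t .
\]
Both claims follow on letting $T\to\infty$, because $p$ is bounded.
\end{myproof}

The normalization $\one^\top k_0=0$ imposed in~\cite{FJ} is not needed here.

\subsection{Average Sampling Frequencies}
In this subsection, the hypotheses of Corollary~\ref{cor:average} hold and its feedback is applied. The state is then a time-homogeneous Markov chain. For $1\le j\le L$, it jumps from $e_n$ to $e_j$ at rate $s_j$ and back at rate $r_j$, where
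\[
s_j=\mu_{2j,0}+\sum_{i=1}^m\alpha_{2j,i}K_ie_n,\qquad
r_j=\mu_{2j-1,0}+\sum_{i=1}^m\alpha_{2j-1,i}K_ie_j .
\]
Fix a sensor $\ell$. Let $T_0^\ell,T_1^\ell,\dots$ be the successive times of the jumps from $e_n$ to $e_\ell$, and put $\Delta_i^\ell=T_{i+1}^\ell-T_i^\ell$. The average sampling frequency is
\[
f_\ell=\lim_{T\to\infty}\frac1T\,\E\int_0^T e_n^\top x(t^-)\,\dd N_{2\ell}(t).
\]
We retain Assumption~2.3 of~\cite{FJ}.

\begin{assumption}\label{asm}
The times $T_0^\ell$ and $T_1^\ell$ are almost surely finite.
\end{assumption}

Let $\mathcal{J}=\{j: s_j>0\}$. The assumption forces $\ell\in\mathcal{J}$. It also forces $r_j>0$ for each $j\in\mathcal{J}$, since otherwise the chain would, with positive probability, be trapped at $e_j$ between the first and the second sample. We may therefore define
\[
Z=1+\sum_{j\in\mathcal{J}}\frac{s_j}{r_j}.
\]
The next result contains Theorem~2.6 of~\cite{FJ}.

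\begin{theorem}\label{thm:frequency}
Under the feedback of Corollary~\ref{cor:average}, we have
\begin{equation}\label{eq:closed}
\dot p=\Big(A+\sum_{i=1}^m B_i\diag(K_i)\Big)p .
\end{equation}
If Assumption~\ref{asm} holds, then $f_\ell=s_\ell/Z=1/\E\{\Delta_i^\ell\}$ for every $i\ge0$. If, in addition, $p(t)$ converges, then $f_\ell=s_\ell\,e_n^\top\lim_{t\to\infty}p(t)$.
\end{theorem}

\begin{myproof}
Equation~\eqref{eq:closed} is~\eqref{eq:mean}, because $(K_ix)x=\diag(K_i)x$ for $x\in\mathcal{X}$. For $j\le L$, its $j$-th row is $\dot p_j=s_jp_n-r_jp_j$. The average $\bar p=\frac1T\int_0^Tp\,\dd t$ therefore satisfies
\[
\bar p_j=\frac{s_j}{r_j}\,\bar p_n+O(1/T),\qquad j\in\mathcal{J}.
\]
A sensor state $e_j$ with $j\notin\mathcal{J}$ is never occupied from time $T_0^\ell$ on, so $p_j(t)\le\mathbb{P}\{T_0^\ell>t\}\to0$. Since the entries of $\bar p$ sum to one, we get $\bar p_n\to1/Z$. Now~\eqref{eq:rate} gives $f_\ell=s_\ell\lim\bar p_n=s_\ell/Z$. If $p$ converges, then $\bar p$ has the same limit, which proves the last claim.

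It remains to compute $\E\{\Delta_i^\ell\}$. Suppose that $T_i^\ell$ is almost surely finite, as is the case for $i=0$. At that time the chain starts afresh from $e_\ell$. Put $s=\sum_js_j$. Successive departures from $e_n$ choose their destinations independently, and they choose $e_j$ with probability $s_j/s$. The interval ends when $e_\ell$ is first chosen. On average, it thus contains $s/s_\ell$ stays at $e_n$ and $(s/s_\ell)(s_j/s)=s_j/s_\ell$ stays at $e_j$ for $j\ne\ell$, in addition to the initial stay at $e_\ell$. Given the sequence of visited states, a stay at $e_n$ has mean duration $1/s$, and a stay at $e_j$ has mean duration $1/r_j$. Hence
\[
\E\{\Delta_i^\ell\}=\frac1{s_\ell}+\sum_{j\in\mathcal{J}}\frac{s_j}{s_\ell\,r_j}=\frac{Z}{s_\ell}.
\]
In particular, $T_{i+1}^\ell$ is almost surely finite, and the formula holds for all $i$ by induction.
\end{myproof}

\section{Numerical Example}\label{sec:example}
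The scheduler for the two water tanks in~\cite[Section~5.1]{FJ} can be computed by hand. There, $L=2$, $\mu_{2\ell-1}=10+u_{2\ell-1}$, and $\mu_{2\ell}=1+u_{2\ell}$, and the cost is given by~\eqref{eq:prices} with $\xi_1=0.5$ and $\xi_2=0.1$. Writing $d_\ell=k_0^\top(e_\ell-e_3)$, we have
\[
r_\ell=10+\frac{d_\ell}{2},\qquad
s_\ell=1-\frac{\xi_\ell+d_\ell}{2}=11-\frac{\xi_\ell}{2}-r_\ell .
\]
The three rows of~\eqref{eq:stationary} become
\[
\varrho=100-r_1^2=100-r_2^2=2-s_1^2-s_2^2 .
\]
With $r_1=r_2=r$, they reduce to $r^2-43.4\,r+333.465=0$. The smaller root $r\approx9.9772$ gives $s_1\approx0.7728$, $s_2\approx0.9728$, and $\varrho\approx0.4563$. These rates are positive, and counters that cannot move the current state keep their nominal rates, so Corollary~\ref{cor:average} applies. The chain is irreducible, so Assumption~\ref{asm} holds as well. Theorem~\ref{thm:frequency} yields $Z\approx1.175$, $f_1\approx0.658$, and $f_2\approx0.828$, in agreement with the values reported in~\cite{FJ}.

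\section{Conclusions}\label{sec:conclusions}
We derived the scheduling theorem of Farokhi and Johansson from the mean of the state equation, the product rule, and one completed square. Its infinite-horizon version and the formula for the sampling frequencies followed by short direct calculations. As in~\cite{FJ}, the results assume that the Riccati-type equation has a solution with nonnegative rates. We have not addressed the question, raised there, of characterizing the parameters for which this is the case.

\end{document}
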